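# Exclusivity Attacks on Generalized Linear Models: A Polynomial Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firms that train a model on pooled data are exposed to exclusivity attacks, in which a participant corrupts the published model and privately recovers the correct one. Gafni and Tennenholtz showed that, under continuous communication, an attacker with enough Sybil identities can always do this to least-squares regression.

We determine how far this vulnerability extends. Among generalized linear models with at least two features and an analytic loss of positive curvature, an attack that always succeeds exists if and only if the loss is polynomial. In particular, no fixed number of identities suffices against logistic, probit or Poisson regression. For these models truthful sharing is moreover a Bayesian-Nash equilibrium, provided that the data are continuously distributed and arrive in large enough batches. For regression in $d$ features with a convex polynomial loss of degree $p\ge4$, we show that $d^{p-1}/p!+O(d^{p-2})$ identities are necessary and sufficient. All lower bounds hold against arbitrary strategies.

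## 1 The Work in Context

### 1.1 Sharing Data with Competitors

A firm that pools data with its competitors wants the correct model for itself, and would prefer that the others not have it. The non-cooperative computation (NCC) framework of Shoham and Tennenholtz [14] ranks these two goals in this order. A firm will lie only if it can undo the effect of its own lie.

Gafni and Tennenholtz [7] brought this framework to long-term learning. In their continuous communication protocol, firms send data to a ledger at any time, and the ledger publishes a refitted model after each update. A firm with $\ell$ identities can send $\ell$ updates in a row and watch the model move. They call an algorithm *vulnerable\** if some strategy misleads the others on every input, and always lets the attacker infer the true output. Least squares in $d$ features is vulnerable\* with $d+2$ identities. The $k$-center problem is not vulnerable\*, by an argument which uses that its output is a subset of its input.

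These results leave open what a platform most needs to know. Which supervised models can be shared safely? Can truthfulness be an equilibrium under continuous communication at all? And how many identities does an attack require? The lower bound on identities in [7] is proved for one template, the triangulation attack.

### 1.2 What an Attacker Has to Learn

A non-linear fitting rule is not by itself a protection.

**Example 1.** Consider logistic regression with no features. The ledger holds $n$ labels, of which $0<a<n$ are ones, and publishes the fitted probability $q_0=a/n$. An attacker adds a fake zero and sees $q_1=a/(n+1)$. It computes $n=q_1/(q_0-q_1)$ and $a=nq_0$, and subtracts all the fake labels it has ever sent. Repeating this after each honest update keeps the others misled and the attacker informed. This is essentially the attack on the average in [7].

The attack works because two numbers summarize the ledger. With features, logistic regression has no summary of bounded dimension. This does not yet prove safety. The attacker needs only the true minimizer, it chooses its own lies, and it may design each probe in light of the earlier answers. We must exclude every way of undoing a lie without learning the rest of the ledger.

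### 1.3 Our Results

- **A dichotomy.** For $d\ge2$ and the losses of Definition 2, empirical risk minimization is vulnerable\* for some number of identities if and only if the loss is polynomial (Theorem 1).

- **A truthful equilibrium.** Failure of vulnerability\* says only that each attack fails on some input. For non-polynomial losses we prove more. Under the priors of Theorem 2, a strategy that almost surely infers the true model almost surely misleads nobody. We know of no earlier equilibrium guarantee for a learning task in this protocol.

- **A sharp Sybil threshold.** For $L_p$ regression with even $p\ge4$, and for every convex polynomial of degree $p$ in the residual, we determine the required number of identities up to lower-order terms (Theorem 3).

| Loss | Vulnerable\* with $\ell$ identities? |
|---|---|
| Squared error [7] | Yes for $\ell\ge d+2$ |
| Any polynomial loss of degree at most $p$ | Yes for $\ell\ge\binom{d+p+1}{p}$ |
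| Convex polynomial of degree $p\ge4$ in the residual | Threshold at $d^{p-1}/p!+O(d^{p-2})$ |
| Any non-polynomial loss, $d\ge2$ | No, for every $\ell$ |

*Table 1. Vulnerability\* under continuous communication.*

Related work, and the sources of our techniques, are discussed in Appendix A.

## 2 Model and Vulnerability Notions

We use the continuous communication protocol of [7], described in rounds. A *nature-input* $\mathcal I$ is a sequence of pairs, each consisting of an agent and a *batch*, which is a finite multiset of data points. Each pair opens a round, in which the agent receives the batch as a *factual update*. A truthful agent forwards it at once as a *ledger update*. After every ledger update, the ledger publishes $\rho(S)$, where $S$ is the multiset of all points it has received.

One agent $j$ may deviate. In each round, after the truthful update if there is one, it may send up to $\ell$ arbitrary batches, seeing the output after each. Its *observed history* lists its own factual and ledger updates and all published outputs. A strategy $s_j$ is any function from observed histories to actions. We write $O_j(\mathcal I,s_j)$ for the observed history of a full run. The *true output* is the last output under the truthful strategy $truth_j$.

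**Definition 1** ([7])**.** The algorithm $\rho$ is *$\ell$-NCC-vulnerable\** if there are an agent $j$ and a strategy $s_j$ such that:

- (i\*) On every nature-input, the last output under $s_j$ differs from the true output.
- (ii) If $O_j(\mathcal I,s_j)=O_j(\mathcal I',s_j)$, then $O_j(\mathcal I,truth_j)=O_j(\mathcal I',truth_j)$.

Put $D=d+1$. A data point is $(x,y)$, with $x=(1,\xi)$, features $\xi\in\mathbb R^d$, and a label $y$ in a Borel set $Y\subseteq\mathbb R$. A model is $\theta=(b,w)\in\mathbb R^D$, with intercept $b$ and *slope* $w$. Let $e_0=(1,0,\dots,0)$.

**Definition 2.** A *loss* is a Borel function $f:\mathbb R\times Y\to\mathbb R$ such that each $f(\cdot,y)$ is real-analytic, is bounded below, and has positive second derivative. Write $\psi=\partial f/\partial t$. We also require that two labels disagree about some prediction $t_0$:
$$\psi(t_0,y_+)<0<\psi(t_0,y_-).\tag{1}$$
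The loss is *polynomial* if, for some $p$, every $f(\cdot,y)$ is a polynomial of degree at most $p$.

Since $\psi$ increases in $t$, labels satisfying (1) have **no common zero** of $\psi$.

Non-polynomial examples include the logistic loss $\log(1+e^t)-yt$, the Poisson loss $e^t-yt$, and the probit, exponential, log-cosh and pseudo-Huber losses.

The *cost* of a multiset $S$, and the algorithm we study, are
$$L_S(\theta)=\sum_{(x,y)\in S}f(x\cdot\theta,y),\qquad \rho_f(S)=\arg\min_\theta L_S(\theta).$$
Call $S$ *well-posed* if the minimizer exists and is unique. This holds exactly when $L_S$ is coercive, and then the vectors $x$ in $S$ span $\mathbb R^D$. Adding points preserves well-posedness. As in [7], an initial update makes all outputs well defined: the first batch is well-posed and goes to a non-strategic agent $0$.

**Theorem 1.** *Let $d\ge2$ and let $f$ be a loss. Then $\rho_f$ is $\ell$-NCC-vulnerable\* for some $\ell$ if and only if $f$ is polynomial.*

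We prove necessity in Section 3 and sufficiency in Section 4.1.

## 3 Non-polynomial Losses in the Continuous Communication Protocol

### 3.1 Probing a Hidden Batch

We first isolate the attacker's task after an honest batch arrives.

A *hidden family* consists of a nonempty open set $\Omega\subseteq\mathbb R^M$ and an analytic function $(s,\theta)\mapsto L_s(\theta)$ on $\Omega\times\mathbb R^D$. Each $L_s$ must be coercive, with everywhere positive definite Hessian. It represents the cost of the honest data.

A *probe* $F$ is the cost of a possibly empty multiset, representing everything the attacker has sent so far. Its *answer* is
$$\theta_F(s)=\arg\min(L_s+F).$$
The *target* $F^*$ is a fixed probe, representing the attacker's factual data. An *$m$-prober* chooses at most $m$ probes, each an arbitrary function of the earlier answers, and then guesses $\theta_{F^*}(s)$. A probe is *synced* if $F-F^*$ is constant.

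For $h\in\mathbb R^M$, let $P_{s,h}=\frac{d}{d\epsilon}L_{s+\epsilon h}\big|_{\epsilon=0}$. By the implicit function theorem, $\theta_F$ is analytic and
$$d\theta_F(s)\,h=-H^{-1}\nabla P_{s,h}(\theta_F(s)),\qquad H=\nabla^2(L_s+F)(\theta_F(s))\succ0.\tag{2}$$

For a tuple $\Theta=(\theta_1,\dots,\theta_k)$ and a further point $\theta$, define
$$K(s,\Theta,\theta)=\{v\in\mathbb R^D:\ v\cdot\nabla P_{s,h}(\theta)=0\text{ whenever }\nabla P_{s,h}(\theta_i)=0\text{ for all }i\}.$$
These are the directions in which the gradients at $\Theta$ determine the gradient at $\theta$, to first order.

**Definition 3.** A hidden family is *$m$-flexible* if there is a null set $Z\subset\Omega$ with the following property. For each $0\le k\le m$, almost every $k$-tuple $\Theta$ has a finite set $U(\Theta)$ of nonzero vectors such that, for **every** $s\notin Z$ and **every** $\theta\notin\Theta$, one of the following holds:

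- $K(s,\Theta,\theta)=0$;
- some $u\in U(\Theta)$ is orthogonal both to $\theta$ and to $K(s,\Theta,\theta)$.

We need every $\theta$ because the attacker may try to steer the answers into special position. The second alternative allows for symmetries of the loss, such as the one relating $\theta$ and $-\theta$ in logistic regression.

**Lemma 1.** *Fix an $m$-flexible family, a target and an $m$-prober. Let $A\subseteq\Omega$ be a Borel set such that, for every $s\in A$, the prober guesses correctly without using a synced probe. Then $A$ is null.*

*Proof.* Suppose $A$ has positive measure. After removing a Borel null set we may assume $A\cap Z=\emptyset$.

Call a tuple *good* if it has a set $U(\Theta)$ as in Definition 3. Call it *generic* if almost every extension of it to length $m$ has only good prefixes. The empty tuple is generic, and generic tuples are good. By Fubini's theorem, if $\Theta$ is generic of length less than $m$, then $(\Theta,\theta)$ is generic for almost every $\theta$.

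We answer the probes one at a time. Let $\Theta=(\theta_1,\dots,\theta_k)$ list the distinct answers so far, and let $F_i$ be the first probe that was answered by $\theta_i$. We keep $\Theta$ generic and maintain an embedded submanifold $C\subseteq\Omega$ such that:

- (a) every $s\in C$ produces the answers given so far;
- (b) the tangent space of $C$ at $s$ is $\{h:\nabla P_{s,h}(\theta_i)=0\text{ for all }i\}$;
- (c) $A\cap C$ has positive measure in $C$;
- (d) $\nabla F_i(\theta_i)\ne\nabla F^*(\theta_i)$ for all $i$.

Initially $C=\Omega$. By (a), $\nabla L_s(\theta_i)=-\nabla F_i(\theta_i)$ throughout $C$.

**Claim 1.** *If a probe $F$ satisfies $\nabla F(\theta_i)\ne\nabla F_i(\theta_i)$ for all $i$, then $\theta_F:C\to\mathbb R^D$ is a submersion at almost every point of $A\cap C$.*

To see this, let $s\in A\cap C$ be a point where it is not a submersion. Put $\theta=\theta_F(s)$ and $K=K(s,\Theta,\theta)$. The hypothesis gives $\theta\notin\Theta$. By (2) and (b), for any vector $a$, the function $a\cdot\theta_F$ on $C$ is critical at $s$ exactly when $H^{-1}a\in K$. Thus $K\ne0$.

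Flexibility now gives $u\in U(\Theta)$ orthogonal to $\theta$ and to $K$. Since $u\cdot H^{-1}u>0$, we have $H^{-1}u\notin K$. So $s$ is a non-critical zero of $u\cdot\theta_F$ on $C$. The non-critical zeros of finitely many functions form a null set in $C$, which proves the claim.

By (a), the next probe $F$ is the same throughout $C$. By (c), it is not synced. If $\nabla F(\theta_i)=\nabla F_i(\theta_i)$ for some $i$, then its answer is $\theta_i$ on all of $C$, and nothing changes.

Otherwise, let $C'$ be the open subset of $C$ on which $\theta_F$ is a submersion. By Claim 1, $A\cap C'$ has positive measure. Cover $C'$ by countably many charts in which $\theta_F$ is a coordinate projection. By Fubini's theorem, there is a positive-measure set of values $\theta$ for which $A$ has positive measure within the fiber $C'\cap\theta_F^{-1}(\theta)$.

The analytic map $\nabla(F-F^*)$ is not identically zero, so its zero set is null. We can therefore choose such a value $\theta$ with $(\Theta,\theta)$ generic and $\nabla F(\theta)\ne\nabla F^*(\theta)$. Answer $\theta$, and replace $C$ by this fiber. Properties (a), (c) and (d) hold by construction, and (b) follows from (2).

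When the prober stops, its guess is constant on $C$. Hence $\theta_{F^*}$ is constant on $A\cap C$. By (d), Claim 1 applies to $F^*$. Level sets of a submersion are null, which contradicts (c). ∎

The proof makes no measurability assumption on the prober.

**Corollary 1.** *Suppose there are a well-posed multiset $B$ and batches $S(s)$ such that $L_s=L_B+L_{S(s)}$ is an $(\ell+1)$-flexible hidden family. Then $\rho_f$ is not $\ell$-NCC-vulnerable\*.*

*Proof.* Let $s_j$ satisfy (i\*) and (ii). On the input consisting only of the batch $B$, condition (i\*) forces $j$ to send a nonempty multiset $G$. Extend this input by giving $S(s)$ to an agent other than $j$.

In the second round, $j$ sees the answers to at most $\ell+1$ probes $L_{G'}$, all with $G'\supseteq G$. It has no factual data, so the target is $F^*=0$. Each $L_{G'}$ is strictly convex in the intercept, so no probe is synced. By (ii), the true output is a function of the answers. Lemma 1 then applies with $A=\Omega$, a contradiction. ∎

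### 3.2 Non-polynomial Losses Are Not Vulnerable\*

Let $n_m=2D(m+1)+1$.

**Definition 4.** Labels $y_1,\dots,y_n$ are *$m$-rich* if, for some $t_0$, each of the following holds for at least $n_m$ indices $a$:

- $\psi(t_0,y_a)<0$;
- $\psi(t_0,y_a)>0$;
- $f(\cdot,y_a)$ is not a polynomial of degree at most $2m+1$.

For logistic regression this says that each class appears at least $n_m$ times.

Fix $m$-rich labels and a possibly empty multiset $B$. The hidden parameter is the list of features $s=(\xi_1,\dots,\xi_n)$, and
$$L_s(\theta)=L_B(\theta)+\sum_{a=1}^n f(x_a\cdot\theta,y_a).\tag{3}$$
Let $\Omega$ be the set of $s$ for which $L_s$ is coercive. A convex function is coercive exactly when it is strictly larger on some sphere than at its center, so $\Omega$ is open. It is nonempty, since we can place a disagreeing pair of labels at each of $D$ independent vectors $x$.

**Lemma 2.** *For $d\ge2$, the family (3) is $m$-flexible.*

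The proof rests on two claims. The first turns a relation that holds at the data points into an identity. The second restricts such identities.

For $\pi=(\theta_i,v_i)_{i=1}^{m+1}\in\mathbb R^{2D(m+1)}$, put
$$g_{\pi,y}(\xi)=\sum_{i=1}^{m+1}(v_i\cdot x)\,\psi(\theta_i\cdot x,y),\qquad x=(1,\xi).$$

**Claim 2.** *Outside a null set $Z$ of parameters $s$, the following holds for every $\pi$. If $\nabla g_{\pi,y_a}(\xi_a)=0$ for all $a$, then $g_{\pi,y_a}$ is nonconstant for fewer than $n_m$ indices $a$.*

*Proof.* Suppose $g_{\pi,y_a}$ is nonconstant and critical at $\xi_a$ for all $a$ in a set $J$ of size $n_m$. By analyticity, each $a\in J$ has a multi-index $\alpha_a$ with
$$\partial^{\alpha_a}g_{\pi,y_a}(\xi_a)=0,\qquad \nabla\partial^{\alpha_a}g_{\pi,y_a}(\xi_a)\ne0.$$
Fix $J$ and the multi-indices. The $n_m$ equations have independent differentials, because the equation for $a$ involves only $\pi$ and $\xi_a$. So the solutions $(\pi,(\xi_a)_{a\in J})$ form a manifold of dimension
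$$2D(m+1)+n_md-n_m=n_md-1.$$
Its projection to $(\xi_a)_{a\in J}\in\mathbb R^{n_md}$ is null. There are countably many choices of $J$ and of the multi-indices. ∎

**Claim 3.** *Let $\chi$ be smooth, and suppose $\sum_{i=1}^r(v_i\cdot x)\chi(\theta_i\cdot x)$ is constant in $\xi$. Suppose also that $v_1\neq0$, and that the slope $w_1$ is nonzero and is not a multiple of any other $w_i$. Then $\chi$ is a polynomial of degree at most $2r-2$.*

*Proof.* Choose $h_1,\dots,h_r\in\mathbb R^d$ with $h_i\cdot w_1=1$ for all $i$, and $h_i\cdot w_i=0$ for $i\ge2$. The operator $\Delta=\partial_{h_1}\prod_{i\ge2}\partial_{h_i}^2$ kills constants and all terms with $i\ge2$. It therefore kills the first term too. On functions of $t=\theta_1\cdot x$, it acts as the derivative of order $2r-1$.

If $v_1\cdot x=c+c't$ for some constants $c,c'$, then $(c+c't)\chi(t)$ is a polynomial of degree at most $2r-2$. By continuity, so is $\chi$.

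Otherwise there is $\nu\perp w_1$ with $\partial_\nu(v_1\cdot x)=1$. Applying $\partial_\nu$ to the first term gives $\chi(t)$. Since $\partial_\nu$ commutes with $\Delta$, we get $\chi^{(2r-1)}=0$. ∎

*Proof of Lemma 2.* Since $d\ge2$, almost every $\Theta=(\theta_1,\dots,\theta_k)$ has nonzero, pairwise non-parallel slopes. For such a tuple choose nonzero vectors $\nu_i\perp w_i$, and any nonzero $\nu_0\in\mathbb R^d$. Let $U(\Theta)$ consist of the vectors $u_i=(0,\nu_i)$, $0\le i\le k$.

Take $s\notin Z$, a point $\theta=(b,w)\notin\Theta$, and $v\in K(s,\Theta,\theta)$. By linear algebra there are $v_1,\dots,v_k$ with
$$v\cdot\nabla P_{s,h}(\theta)+\sum_{i=1}^kv_i\cdot\nabla P_{s,h}(\theta_i)=0\quad\text{for all }h.$$
Let $\pi$ list $(\theta,v)$ and the pairs $(\theta_i,v_i)$, padded with zeros. The left side equals $\sum_ah_a\cdot\nabla g_{\pi,y_a}(\xi_a)$, so all these gradients vanish. By Claim 2 and richness,
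$$(v\cdot x)\psi(\theta\cdot x,y)+\sum_{i=1}^k(v_i\cdot x)\psi(\theta_i\cdot x,y)\quad\text{is constant in }\xi\tag{4}$$
for two labels $y_\pm$ satisfying (1), and for a label $y_\circ$ such that $\psi(\cdot,y_\circ)$ is not a polynomial of degree at most $2m$.

Apply Claim 3 with the label $y_\circ$. Any term of (4) whose slope is nonzero, and is not a multiple of another slope, must have coefficient vector zero. There are three cases.

*Case 1: $w$ is nonzero and parallel to no $w_i$.* Then $v=0$, so $K=0$.

*Case 2: $w=0$.* Then all $v_i$ vanish, so $(v\cdot x)\psi(b,y_\pm)$ is constant. At least one of $\psi(b,y_\pm)$ is nonzero, so $v\in\mathbb Re_0$. Thus $u_0$ is orthogonal to $\theta$ and to $K$.

*Case 3: $w=\lambda w_1$ with $\lambda\ne0$, after renumbering.* Then $v_i=0$ for $i\ge2$, and $u_1\cdot\theta=0$. Write $t=\theta_1\cdot x$ and $\theta\cdot x=\lambda t+\beta$. Since $\theta\ne\theta_1$, we have $(\lambda,\beta)\ne(1,0)$. Differentiating (4) along $\nu_1$ gives
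$$(u_1\cdot v)\,\psi(\lambda t+\beta,y_\pm)+(u_1\cdot v_1)\,\psi(t,y_\pm)=0.$$
Suppose $u_1\cdot v\ne0$. Then there is one constant $c$ such that
$$\psi(\lambda t+\beta,y_\pm)=c\,\psi(t,y_\pm)\quad\text{for all }t.\tag{5}$$

If $\lambda=1$, then $\psi(t_0+\beta,y_\pm)-\psi(t_0,y_\pm)=(c-1)\psi(t_0,y_\pm)$. The left side has the sign of $\beta\neq0$ for both labels, which contradicts (1).

If $\lambda\ne1$, let $t_1$ be the fixed point of $t\mapsto\lambda t+\beta$. Differentiating (5) at $t_1$ gives $c=\lambda$, because $\partial_t\psi>0$. Evaluating (5) at $t_1$ then makes $t_1$ a common zero of $\psi(\cdot,y_+)$ and $\psi(\cdot,y_-)$, which is impossible.

Hence $u_1\cdot v=0$, so $u_1$ is orthogonal to $\theta$ and to $K$. ∎

*Proof of necessity in Theorem 1.* If $f$ is not polynomial, then $(\ell+1)$-rich lists of labels exist for every $\ell$. Apply Lemma 2 with any well-posed $B$, and then Corollary 1. ∎

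### 3.3 Truthfulness as an Equilibrium

We now draw an infinite nature-input from a prior. Strategies and inference rules are Borel, and may use independent private randomness. An agent with NCC preferences first maximizes the probability of inferring the true output at the end of every round. Subject to that, it prefers that rounds end with a wrong published output.

Fix $\ell$ and $r$, and put $m=(r+1)\ell+1$. Call the prior *diffuse for $j$* if, almost surely:

- (P1) Agent $j$ never receives more than $r$ consecutive batches.
- (P2) Each batch of another agent has $m$-rich labels. Its features have a joint density, conditional on its labels, the sequence of recipients, and all other batches.
- (P3) Given the input so far, the next batch goes to an agent other than $j$ with positive probability.

No independence between data points or between firms is required.

**Theorem 2.** *Let $d\ge2$, and let the prior be diffuse for $j$. Suppose a strategy with $\ell$ identities lets $j$ infer the true output at the end of each round almost surely. Then, almost surely, every round ends with the published output equal to the true output. In particular, if the prior is diffuse for every strategic agent, truthfulness is a Bayesian-Nash equilibrium.*

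*Proof.* By conditioning on the private randomness, we may assume the strategy and the inference rule are deterministic. Let $F_t^*$ be the cost of $j$'s factual data through round $t$. Let $t'\le t$ be the last round opened by another agent. The *window* of $t$ runs from that agent's update to the end of round $t$. By (P1), it contains at most $m$ outputs.

Condition on everything except the features $s$ of the batch of round $t'$. The history before the window is now fixed, and so is $F_t^*$. Within the window, $j$ acts as an $m$-prober for a family (3), with target $F_t^*$. The set of $s$ on which it guesses correctly without a synced probe is Borel. By Lemmas 1 and 2 this set is null, and by (P2) it has probability zero. Since $j$ is almost surely correct,
$$\text{almost surely, the window of }t\text{ contains a probe synced with }F_t^*.\tag{6}$$

Let $G_t$ be the multiset that $j$ sends after the last such probe, up to the end of round $t$. If the round ends with a wrong output, then $G_t\ne\emptyset$.

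Suppose, in addition, that another agent opens round $t+1$. Then $F_{t+1}^*=F_t^*$. Up to a constant, every probe in the window of $t+1$ equals $F_{t+1}^*+L_{G'}$ for some $G'\supseteq G_t$. No such probe is synced. By (6) for $t+1$, the joint event has probability zero.

Whether round $t$ ends with a wrong output depends only on the first $t$ elements of the input. By (P3), this event itself has probability zero. Taking a union over $t$ proves the first assertion.

A truthful agent is correct with probability one. So every deviation either lowers its probability of being correct, or almost surely misleads nobody. ∎

For logistic regression, it thus suffices that honest batches contain $O(dr\ell)$ examples of each class. No payments, noise or changes to the protocol are needed.

## 4 Polynomial Losses under Continuous Communication

Let $V$ be the space of polynomials in $\theta$ of degree at most $p$, modulo constants. Its dimension is $N=\binom{d+p+1}{p}-1$. For a polynomial loss of degree at most $p$, every cost defines an element of $V$.

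### 4.1 Reconstruction Attacks and Vulnerability\*

Write $L$ for the cost of the other agents' data, $F$ for the cost of all the attacker's ledger updates, and $F^*$ for the cost of its factual data. Each output $\theta$ tells the attacker that
$$\nabla L(\theta)=-\nabla F(\theta).\tag{7}$$
A *$q$-step reconstruction routine* starts after an honest update, sends at most $q$ updates, and always determines $L$ up to a constant. The following template extends the triangulation attack of [7].

> **Strategy Template 1: A reconstruction attack.** In each round:
>
> 1. If another agent opened the round, run the routine to find $L$. Otherwise keep $L$ from the previous round.
> 2. Compute $\theta^*=(b^*,w^*)=\arg\min(L+F^*)$.
> 3. If the last output equals $\theta^*$, send one point $(e_0,y)$ with $\psi(b^*,y)\ne0$.

**Lemma 3.** *If there is a $q$-step reconstruction routine, then $\rho_f$ is $(q+1)$-NCC-vulnerable\*.*

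*Proof.* One of $y_\pm$ can serve in step 3. After that update the gradient of the ledger's cost at $\theta^*$ is nonzero, so (i\*) holds. The observed history reveals the division into rounds, the attacker's factual updates, and, by step 2, the true output of each round. These determine the truthful observed history, which gives (ii). ∎

Our routines steer the output by sending many copies of one multiset.

**Claim 4.** *Let $\mathcal K\subset V$ be a bounded set of convex polynomials, let $G$ be well-posed, and let $\epsilon>0$. For all large $M$ and all $P\in\mathcal K$, the minimizer of $P+ML_G$ is within $\epsilon$ of $\rho_f(G)$.*

*Proof.* On the sphere of radius $\epsilon$ about $\rho_f(G)$, the function $L_G$ exceeds its central value by at least some $\delta>0$. On that sphere each $P\in\mathcal K$ differs from its central value by at most a common constant $c$. If $M\delta>c$, convexity puts the minimizer inside the sphere. ∎

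**Claim 5.** *The outputs $\rho_f(G)$ are dense in some nonempty open set.*

*Proof.* Near $t_0$, the ratio $R(t)=-\psi(t,y_-)/\psi(t,y_+)$ is positive, continuous and strictly increasing. Fix independent vectors $x_i=(1,\xi_i)$, $1\le i\le D$. In the open set where all $x_i\cdot\theta$ are near $t_0$, the models with all $R(x_i\cdot\theta)$ rational are dense. For such a model write $R(x_i\cdot\theta)=a_i/c_i$. Let $G$ contain $a_i$ copies of $(x_i,y_+)$ and $c_i$ copies of $(x_i,y_-)$. Then $L_G$ is strictly convex and $\nabla L_G(\theta)=0$. ∎

*Proof of sufficiency in Theorem 1.* We give an $N$-step routine. Let $\mathcal L\subseteq V$ consist of the costs of well-posed multisets that satisfy all the equations (7) of this round. It contains $L$.

Suppose $\mathcal L$ has two distinct elements $L_1,L_2$. By Claim 5, there is a well-posed $G$ such that $\nabla L_1\ne\nabla L_2$ throughout a neighborhood of $\rho_f(G)$. Send enough copies of $G$ that, if $L=L_1$, the output lies in this neighborhood. This is possible by Claim 4.

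Whatever the output is, at most one of $L_1,L_2$ satisfies the new equation (7). That equation is affine in $L$, so the dimension of the affine hull of $\mathcal L$ drops. After at most $N$ updates, $\mathcal L=\{L\}$. Lemma 3 gives an attack with $N+1$ identities. ∎

### 4.2 The Number of Identities

Now let $Y=\mathbb R$ and $f(t,y)=\varphi(t-y)$, where $\varphi$ is a convex polynomial of degree $p\ge4$. Here we allow $\varphi''$ to have zeros, so that $\varphi(t)=t^p$ is included. Such a $\varphi$ is still strictly convex, and this suffices for Corollary 1, Lemma 3 and Claim 4.

Let $\ell^*$ be the least $\ell$ for which $\rho_f$ is $\ell$-NCC-vulnerable\*. Let $N'=\binom{d+p}{p}$ be the number of monomials in $\theta$ of degree exactly $p$.

**Theorem 3.** *For $d\ge9$,*
$$\frac{N'}{D}-2D^2-1\;<\;\ell^*\;\le\;\frac ND+2D.$$
*Hence, for fixed $p$, we have $\ell^*=d^{p-1}/p!+O(d^{p-2})$.*

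Both bounds reduce to interpolation of gradients. In the dual space $V^*$, define
$$\tau(\theta,v):P\mapsto v\cdot\nabla P(\theta),\qquad T_\theta=\{\tau(\theta,v):v\in\mathbb R^D\},\qquad T_\Theta=\sum_iT_{\theta_i}.$$
Let $\kappa\in V^*$ be the $p$-th derivative in the intercept. On $L_S$ it takes the value $|S|\,\varphi^{(p)}$, so it records the number of points.

**Lemma 4.** *Let $p\ge4$.*

1. *For some $k\le N/D+D-1$, there is a $k$-tuple $\Theta$ with $T_\Theta=V^*$.*
2. *If $D\ge10$ and $k\le N'/D-2D^2$, then almost every $k$-tuple $\Theta$ satisfies $T_\theta\cap(\mathbb R\kappa+T_\Theta)=0$ for every $\theta\notin\Theta$.*

The proof is in Appendix B. We also use the following observation.

**Claim 6.** *If $Q$ is a univariate polynomial of degree $p$, then the functions $\theta\mapsto Q(x\cdot\theta-y)$ span $V$.*

*Proof.* Their span is closed, so it contains their derivatives in $y$. It therefore contains $(x\cdot\theta)^k=(b+\xi\cdot w)^k$ for all $\xi$ and all $k\le p$. Extracting coefficients in $\xi$ gives every monomial of degree $k$ in $(b,w)$. ∎

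*Proof of Theorem 3.*

**Lower bound.** Let $B$ have $p$ distinct labels at each of $D$ independent vectors $x$. Since $\varphi''$ has at most $p-2$ zeros, the Hessian of $L_B$ is everywhere positive definite. Also, $L_B$ is coercive. Let $s$ list the features and labels of $N$ further points $S(s)$, and put $L_s=L_B+L_{S(s)}$.

For $z=(\xi,y)$, write $f_z(\theta)=\varphi(x\cdot\theta-y)$. Since $\kappa(f_z)$ is a nonzero constant, the first derivatives of the map $z\mapsto f_z$ lie in $\ker\kappa$. Conversely, a functional that kills all these derivatives is constant on the $f_z$. By Claim 6, it is a multiple of $\kappa$. So the derivatives span $\ker\kappa$, and those at $N$ suitable points already do so.

Let $\Omega$ be the nonempty open set of $s$ for which $h\mapsto P_{s,h}$ maps onto $\ker\kappa$. For $s\in\Omega$, we have $v\in K(s,\Theta,\theta)$ exactly when $\tau(\theta,v)\in\mathbb R\kappa+T_\Theta$. By Lemma 4(2), the family is $m$-flexible for every $m\le N'/D-2D^2$. Corollary 1 gives the lower bound.

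**Upper bound.** The attacker cannot steer accurately until it has a bound on $L$. The routine therefore has two phases.

*Phase 1: bounding $L$ in $D$ updates.* Let $\theta_0$ be the output after the honest update. Suppose the outputs $\theta_0,\dots,\theta_i$ so far are affinely independent, with $i<D$. Let $E$ be their affine hull, and let $u\ne0$ be normal to $E$. Since $\varphi'$ maps onto $\mathbb R$, we can choose labels at $D$ independent vectors $x$ to obtain a multiset $G$ with $\nabla L_G(\theta_i)=u$. Send $G$.

The ledger's new cost is strictly convex and has gradient $u$ at $\theta_i$. So $\theta_i$ is its unique minimizer on $E$, but is not its global minimizer. Thus $\theta_{i+1}\notin E$.

After $D$ updates, (7) gives $\nabla L$ at the vertices of a full-dimensional simplex. By convexity, every $\theta$ in this simplex satisfies
$$\nabla L(\theta_0)\cdot(\theta-\theta_0)\;\le\;L(\theta)-L(\theta_0)\;\le\;\max_i\nabla L(\theta_i)\cdot(\theta_i-\theta_0).$$
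The supremum of $|L-L(\theta_0)|$ over the simplex is a norm on $V$. So the attacker now knows a bounded set that contains $L$.

*Phase 2: interpolation.* Take the $k$-tuple of Lemma 4(1). The condition $T_\Theta=V^*$ is open, so it survives moving each point by at most some $\epsilon>0$.

Every model is $\rho_f(G)$ for some $G$: take $D$ independent vectors $x$, with labels whose residuals minimize $\varphi$. By Claim 4 and Phase 1, the attacker can bring the output within $\epsilon$ of each point of the tuple in turn, using one update per point. The resulting equations (7) determine $L$ in $V$.

The routine uses at most $N/D+2D-1$ updates, and Lemma 3 completes the proof. ∎

## 5 Discussion

Within the class we study, the vulnerability\* of least squares is explained by its loss being polynomial. For every non-polynomial loss, one sufficiently rich honest batch defeats an attacker that has added fake data. Among polynomial losses of the residual, the number of identities needed grows quickly with the degree.

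This bears on implementation. Cryptographic protocols sometimes replace the logistic loss by its quadratic Taylor polynomial [8]. By Theorem 1, making this replacement on a continuously updated ledger turns a task that is not vulnerable\* into one that is.

### 5.1 Further Model Extensions

**Approximate inference.** As in [7, 14], our attacker insists on the exact true output. The theorems do not bound how closely it can approximate that output, and we expect that good approximations are often possible. A quantitative form of Lemma 1 would be needed to treat attackers who tolerate error.

**Other learners.** Definition 2 excludes the hinge, Huber and quantile losses, and Theorem 1 leaves $d=1$ open. Lemma 1 does not use the generalized linear form of $L_s$, so other convex analytic learners can be approached by checking flexibility.

**Small batches.** Theorem 2 needs honest batches whose size grows with $\ell$. We do not know the smallest size that sustains the equilibrium.

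## References

[1] J. Alexander and A. Hirschowitz. Polynomial interpolation in several variables. *J. Algebraic Geom.* 4, 1995.

[2] A. T. Blomenhofer and A. Casarotti. Nondefectivity of invariant secant varieties. arXiv:2312.12335.

[3] L. Chiantini and C. Ciliberto. Weakly defective varieties. *Trans. Amer. Math. Soc.* 354, 2002.

[4] P. Diaconis and M. Shahshahani. On nonlinear functions of linear combinations. *SIAM J. Sci. Stat. Comput.* 5, 1984.

[5] F. E. Dorner, N. Konstantinov, G. Pashaliev and M. Vechev. Incentivizing honesty among competitors in collaborative learning and optimization. *NeurIPS*, 2023.

[6] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[7] Y. Gafni and M. Tennenholtz. Long-term data sharing under exclusivity attacks. *EC*, 2022. arXiv:2201.09137.

[8] S. Hardy et al. Private federated learning on vertically partitioned data via entity resolution and additively homomorphic encryption. arXiv:1711.10677.

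[9] J. Huggins, R. Adams and T. Broderick. PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. *NeurIPS*, 2017.

[10] M. Kantarcioglu and W. Jiang. Incentive compatible privacy-preserving data analysis. *IEEE Trans. Knowl. Data Eng.*, 2013.

[11] B. O. Koopman. On distributions admitting a sufficient statistic. *Trans. Amer. Math. Soc.* 39, 1936.

[12] M. Leshno, V. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.

[13] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[14] Y. Shoham and M. Tennenholtz. Non-cooperative computation: Boolean functions with correctness and exclusivity. *Theoret. Comput. Sci.* 343, 2005.

[15] E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12, 2002.

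[16] N. Tsoy and N. Konstantinov. Strategic data sharing between competitors. *NeurIPS*, 2023.

## A Related Work

### A.1 Learning with Competitors

The closest work is [7]. We take from it the protocol, the vulnerability notions, and the idea of reconstructing the ledger by probing before making a final misleading update. It also shows that separable minimization is safe under a periodic protocol, which removes the ability to send consecutive updates. Our safety results leave that ability in place. They do not exclude the weaker vulnerability notion of [7], which asks an attacker to mislead on just one input.

Shoham and Tennenholtz [14] characterize the Boolean functions that are safe in a single round. Kantarcioglu and Jiang [10] study one-shot data analysis tasks. Dorner et al. [5] obtain honest equilibria for mean estimation and stochastic gradient descent. Their agents trade off their own error against that of others, so they do tolerate error. Their results concern specified families of manipulations, and rely on payments or noisy responses. Tsoy and Konstantinov [16] study when competing firms benefit from sharing at all.

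### A.2 Sufficient Statistics and Interpolation

It is well known that polynomial losses have finitely many sufficient statistics; see, for example, [9]. Theorem 1 is reminiscent of the Pitman–Koopman–Darmois theorem [11], and of the role of non-polynomial activations in universal approximation [12]. Neither result concerns what adaptive probes reveal about a minimizer.

Lemma 1 is a resisting-oracle argument in the tradition of [13]. The dimension count in Claim 2 follows the idea of Sontag [15]. Removing ridge functions by directional derivatives, as in Claim 3, is classical [4].

Lemma 4 is related to the Alexander–Hirschowitz theorem [1], which treats values together with gradients at general points. We observe gradients only, and must allow one arbitrary point. Claim 7 below adapts the stationarity lemma of Blomenhofer and Casarotti [2], who trace it to Ådlandsvik and Nenashev. Lemma 4(1) follows their bound on generic rank. Differentiating a family of linear dependencies, as we do for Lemma 4(2), is a familiar method for secant varieties [3].

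## B Missing Proofs for Polynomial Losses

For a subspace $W\subseteq V^*$, let $a_k(W)$ be the value of $\dim(W\cap T_\Theta)$ for almost every $k$-tuple $\Theta$. This is well defined, because a matrix of polynomials attains its maximal rank almost everywhere. It is nondecreasing in $k$.

Let $I_k$ be the set of functionals that lie in $T_\Theta$ for almost every $k$-tuple. It is a subspace of dimension at most $kD$. It is invariant under invertible affine changes of $\theta$, since these permute the spaces $T_\theta$ and preserve null sets.

**Claim 7.** *If $a_k(W)=a_{k+1}(W)>0$, then $W\cap I_k\ne0$.*

*Proof.* For almost every $(\theta_1,\dots,\theta_{2k})$, inclusion and equality of dimensions give
$$W\cap T_{(\theta_i,\dots,\theta_{i+k-1})}=W\cap T_{(\theta_i,\dots,\theta_{i+k})}=W\cap T_{(\theta_{i+1},\dots,\theta_{i+k})},\qquad 1\le i\le k.$$
So the first $k$ points and the last $k$ points give the same nonzero intersection with $W$. By Fubini's theorem, we can fix the first $k$ points so that this holds for almost every choice of the last $k$. That intersection lies in $I_k$. ∎

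**Claim 8.** *If $k+\dim W\le N'/D$, then $a_k(W)=0$.*

*Proof.* Suppose not. The sequence $a_i(W)$ is bounded by $\dim W$, so $a_i(W)=a_{i+1}(W)>0$ for some $i<k+\dim W$. By Claim 7, $I_i\ne0$. Its annihilator $V'$ is then a proper subspace of $V$. It is invariant under invertible affine substitutions, and by continuity under all affine substitutions.

Suppose some $P\in V'$ has degree $p$. Choose $a\in\mathbb R^D$ such that $Q(t)=P(ta)$ has degree $p$. Substituting $(x\cdot\theta-y)a$ for $\theta$ shows that $V'$ contains every $Q(x\cdot\theta-y)$. Claim 6 gives $V'=V$, which is false.

So $V'$ contains only polynomials of degree less than $p$. It follows that $N'\le\dim I_i\le iD<N'$, a contradiction. ∎

*Proof of Lemma 4(1).* Let $T_0$ be the space $T_\theta$ at the origin, and write $a_k=a_k(T_0)$. Invertible linear maps act transitively on $T_0\setminus\{0\}$. So if $T_0\cap I_k\ne0$, then $T_0\subseteq I_k$. By translation, $I_k$ then contains every $T_\theta$, and hence equals $V^*$.

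Consider the indices $k$ with $I_k\ne V^*$. By Claim 7, each has either $a_k=0$ or $a_k<a_{k+1}\le D$. So at most $D-1$ of them have $a_k>0$.

Translating the last point to the origin shows that the generic dimension of $T_\Theta$ grows by $D-a_k$ when the length goes from $k$ to $k+1$. So at most $N/D$ indices have $a_k=0$. Therefore $I_k=V^*$ for some $k\le N/D+D-1$. ∎

*Proof of Lemma 4(2).* Let $\mathcal B_k$ be the set of $k$-tuples that admit a relation
$$\tau(\theta,v)=c\kappa+\sum_{i=1}^k\tau(\theta_i,v_i),\qquad\theta\notin\Theta,\quad v\ne0.\tag{8}$$
We must show that $\mathcal B_k$ is null.

**At most two points.** For $k\le2$ the set $\mathcal B_k$ is empty. Given $\theta\notin\Theta$ and $v\neq0$, choose $a$ with $a\cdot v\ne0$ and $a\cdot\theta\ne a\cdot\theta_i$ for all $i$. Let $Q'(t)=\prod_i(t-a\cdot\theta_i)$ and $P(\zeta)=Q(a\cdot\zeta)$. This polynomial has degree at most $3<p$. The right side of (8) vanishes on it, and the left side does not.

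**A smooth family of relations.** Suppose $k\ge3$ is the least index in the stated range for which $\mathcal B_k$ is not null. We use the following standard facts [6]:

- projections of semialgebraic sets are semialgebraic, and admit semialgebraic sections;
- a semialgebraic set of positive measure has nonempty interior;
- a semialgebraic function on an open set is $C^1$ on a dense open subset.

They give a nonempty open set of tuples on which (8) holds with $\theta,v,c,v_1,\dots,v_k$ all $C^1$ functions of $\Theta$.

Let $W$ be spanned by $\kappa$ and all first and second derivative functionals at $\theta_1,\theta_2,\theta_3$. Since $D\ge10$,
$$\dim W\le 1+\tfrac32D(D+3)\le2D^2.$$
Almost every tuple in our open set has these three properties:

- The points $\theta_1,\theta_2,\theta_3$ are affinely independent.
- Deleting any point leaves a tuple outside $\mathcal B_{k-1}$. Hence every $v_i$ is nonzero.
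- $W\cap T_{(\theta_4,\dots,\theta_k)}=0$. This follows from Claim 8 and Fubini's theorem.

Fix such a tuple.

**Differentiating the relation.** Move $\theta_1,\theta_2,\theta_3$ with velocities $(\eta_1,\eta_2,\eta_3)\in\mathbb R^{3D}$, and keep the other points fixed. The velocities for which $\dot\theta=\dot v=0$ form a subspace $X$ of dimension at least $D$.

Differentiate (8) along a velocity in $X$. The left side becomes zero. On the right, the terms with $i\ge4$ lie in $T_{(\theta_4,\dots,\theta_k)}$ and the remaining terms lie in $W$. Both groups must therefore vanish. Thus, for every $P\in V$,
$$\dot c\,\kappa(P)+\sum_{i=1}^3\Big(\dot v_i\cdot\nabla P(\theta_i)+v_i^\top\nabla^2P(\theta_i)\,\eta_i\Big)=0.\tag{9}$$

**Testing on quartics.** Let $E=\operatorname{span}(e_0,\ \theta_2-\theta_1,\ \theta_3-\theta_1)$. Take any $\alpha\perp E$ and any $\beta\in\mathbb R^D$. Let $\lambda$ be an affine function equal to $1$ at $\theta_1$ and to $0$ at $\theta_2$ and $\theta_3$. Put
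$$P(\zeta)=\big(\alpha\cdot(\zeta-\theta_1)\big)\,\big(\beta\cdot(\zeta-\theta_1)\big)\,\lambda(\zeta)^2.$$
This polynomial has degree at most $4\le p$. Its degree in the intercept is at most $3$, so $\kappa(P)=0$. It vanishes to order three at $\theta_2$ and $\theta_3$. At $\theta_1$ its gradient is zero and its Hessian is $\alpha\beta^\top+\beta\alpha^\top$. As $\beta$ is arbitrary, (9) gives
$$(\alpha\cdot v_1)\,\eta_1+(\alpha\cdot\eta_1)\,v_1=0.$$
Taking the inner product with $\alpha$ gives $(\alpha\cdot v_1)(\alpha\cdot\eta_1)=0$. If $\alpha\cdot\eta_1\ne0$, then $\alpha\cdot v_1=0$, and the displayed equation forces $v_1=0$. This is false, so $\alpha\cdot\eta_1=0$.

Hence $\eta_1\in E$, and by symmetry $\eta_2,\eta_3\in E$. It follows that $D\le\dim X\le9$, contradicting $D\ge10$. ∎
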